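# A short convergence proof for damping-based mirror descent in constrained non-convex games under variational stability

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the continuous-time mirror descent of Chen, Cao, Johansson and Hong for non-convex games with coupling constraints. Their convergence theorem is false as printed: we give a game that meets its hypotheses and has periodic action trajectories. We prove its full conclusion when a stationary point exists and the stationary points satisfy a variational stability inequality. These conditions are implied by what the original proof takes for granted. Our proof applies one differential inequality three times and needs no invariance principle. It gives convergence of all variables, even when the multipliers are not unique. We also show that, for boundedness alone, Slater's condition can replace the added conditions.**

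## I. Introduction

Equilibrium seeking becomes hard when payoffs are not convex, because first-order conditions no longer certify a best response. This paper concerns games in which player $i$ minimizes

$$J_i(x_i,x_{-i})=\Psi_i(\Lambda_i(x_i,x_{-i}))$$

under local and shared constraints, where $\Psi_i$ is convex and $\Lambda_i$ is quadratic in $x_i$. Sensor localization is a standard instance.

Chen, Cao, Johansson and Hong [1] seek a generalized Nash equilibrium (GNE) of such a game in two stages. Canonical duality [2] first replaces each payoff by a convex-concave complementary function. A mirror descent (MD) flow with Bregman damping then searches for a common stationary point of these functions. The damping comes from [3], and the case without shared constraints was studied in [4].

The main theorem [1, Theorem 2] asserts that the flow is bounded and converges to a stationary point whenever certain dual sets are nonempty. **That statement is false, so it cannot be proved as printed.** Its proof uses two further properties: the existence of a stationary point, and a monotonicity estimate for the joint pseudo-gradient. Neither follows from the stated hypothesis. Granting both, the proof uses two Lyapunov functions and the invariance principle to show that the actions converge.

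Our tools come from the study of undamped MD. The Fenchel coupling and variational stability are taken from [5], [6], and our differential inequality is a form of the continuous-time regret bound in [7], [8]. The closest argument is that of Mertikopoulos and Staudigl [8] for strongly monotone problems on compact sets. Chen, Kizilkale and Arcak [9] treat a different MD flow by Barbalat's lemma, followed by recentering at a cluster point in the manner of Opial [10]. In the convergence proofs of [8] and [9], the dissipation vanishes only at solutions. Here it can vanish at wrong values of the multipliers, and we give a direct way around this obstacle.

The objective of this paper is a short and complete proof of the corrected theorem. In the setting of [1], the contributions are as follows.

- If a stationary point exists and the stationary points are variationally stable, strictly in the actions, then every trajectory is bounded and all variables converge (Theorem 2).
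- Under the printed hypothesis alone, convergence and boundedness can both fail. Convergence can fail even when Slater's condition holds and a stationary point is a GNE (Proposition 1).
- Under Slater's condition, every trajectory is bounded without any monotonicity or stability assumption (Theorem 3).

Sections II–IV recall the game, its reformulation and the dynamics. Section V contains the convergence proof. Section VI examines the assumptions, and Section VII concludes.

## II. Game formulation

Each player $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subset\mathbb R^n$. Write $x=(x_i,x_{-i})\in\Omega=\prod_i\Omega_i$. Given $x_{-i}$, player $i$ solves

$$\min_{x_i\in\Omega_i}J_i(x)=\Psi_i(\Lambda_i(x))\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0. \tag{1}$$

Here $g$ is convex and $C^1$, and $h$ is affine. The map $\Lambda_i$ takes values in a compact set $\Theta_i\subset\mathbb R^{q_i}$. Its components $\Lambda_{i,k}$ are quadratic in $x_i$ with constant Hessians, and both $\Lambda_i$ and $\nabla_{x_i}\Lambda_i$ are continuous in $x$.

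The function $\Psi_i$ is canonical: it is convex and $C^1$ on an open convex set containing $\Theta_i$, and $\nabla\Psi_i$ maps $\Theta_i$ bijectively onto a set $\Theta_i^*$. The inverse map is continuous and is written $\nabla\Psi_i^*$, where $\Psi_i^*$ is the Legendre conjugate. As usual, it is strictly monotone:

$$\langle\nabla\Psi_i^*(\sigma)-\nabla\Psi_i^*(\sigma'),\sigma-\sigma'\rangle>0\qquad(\sigma\ne\sigma'). \tag{2}$$

Indeed, for $\sigma=\nabla\Psi_i(\xi)$ and $\sigma'=\nabla\Psi_i(\xi')$, the left side is at least $\Psi_i(\xi)-\Psi_i(\xi')-\langle\sigma',\xi-\xi'\rangle\ge0$. If it vanishes, then $\xi$ minimizes $\Psi_i-\langle\sigma',\cdot\rangle$, which forces $\sigma=\sigma'$.

*Definition 1:* A feasible profile $x^\diamond$ is a GNE if, for every $i$, the action $x_i^\diamond$ is a global minimizer of (1) given $x_{-i}^\diamond$.

## III. Complementary problem

Following [1], define the complementary functions

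$$\Gamma_i(x,\sigma_i,\alpha,\beta)=\sigma_i^T\Lambda_i(x)-\Psi_i^*(\sigma_i)+\alpha g(x)+\beta h(x) \tag{3}$$

and, for a fixed $\kappa_x>0$, the compact sets

$$\mathscr E_i^+=\Big\{\sigma_i\in\Theta_i^*:\ \sum\nolimits_k[\sigma_i]_k\nabla^2_{x_i}\Lambda_{i,k}\succeq\kappa_xI_n\Big\}. \tag{4}$$

These sets are understood to be convex, as the mirror maps of [1] require. The hypothesis printed in [1] is the following.

*Assumption 1:* $\mathscr E_i^+\ne\emptyset$ for every $i\in\mathcal I$.

Let $z=(x,\sigma,\alpha,\beta)$ range over $Z=\Omega\times\prod_i\mathscr E_i^+\times[0,\infty)\times\mathbb R$. With $\Lambda$ and $\nabla\Psi^*$ denoting the stacked maps, the pseudo-gradient is

$$F(z)=\begin{bmatrix}\mathrm{col}\{\sigma_i^T\nabla_{x_i}\Lambda_i(x)\}_{i}+\alpha\nabla g(x)+\beta\nabla h(x)\\ \nabla\Psi^*(\sigma)-\Lambda(x)\\ -g(x)\\ -h(x)\end{bmatrix}. \tag{5}$$

The last two rows have the opposite sign in [1, (10)]. The signs above are the ones that match the algorithm.

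As in [1, (14)], a point $z^\diamond\in Z$ is *stationary* if

$$\langle F(z^\diamond),u-z^\diamond\rangle\ge0\qquad\text{for all }u\in Z. \tag{6}$$

Since $Z$ is a product, (6) says that every $\Gamma_i$ satisfies the first-order conditions for a minimum in $x_i$ and a maximum in $(\sigma_i,\alpha,\beta)$. Varying only the multipliers gives

$$g(x^\diamond)\le0,\qquad\alpha^\diamond g(x^\diamond)=0,\qquad h(x^\diamond)=0. \tag{7}$$

For completeness we prove the link with the game, which is [1, Theorem 1].

*Theorem 1:* If $z^\diamond$ is stationary and $\sigma_i^\diamond=\nabla\Psi_i(\Lambda_i(x^\diamond))$ for all $i$, then $x^\diamond$ is a GNE.

*Proof.* By (7), $x^\diamond$ is feasible. For any feasible $x=(x_i,x_{-i}^\diamond)$,

$$J_i(x)\ge\Gamma_i(x,\sigma_i^\diamond,\alpha^\diamond,\beta^\diamond)\ge\Gamma_i(x^\diamond,\sigma_i^\diamond,\alpha^\diamond,\beta^\diamond)=J_i(x^\diamond).$$

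The first step uses Fenchel's inequality and feasibility. The second uses (6) and the convexity in $x_i$ provided by (4). The third uses (7) and the relation assumed for $\sigma_i^\diamond$. □

## IV. Mirror descent with damping

Choose strongly convex $C^1$ generating functions $\phi_i$ on $\Omega_i$ and $\varphi_i$ on $\mathscr E_i^+$. We do not need the Lipschitz gradients assumed in [1]. Put

$$\Phi(z)=\sum_i\big(\phi_i(x_i)+\varphi_i(\sigma_i)\big)+\tfrac12(\alpha^2+\beta^2),\qquad\Phi^*(w)=\max_{u\in Z}\{\langle w,u\rangle-\Phi(u)\}.$$

Then $\Phi$ is $\mu$-strongly convex for some $\mu>0$. The conjugate of a closed, proper, strongly convex function is $C^1$, and its gradient is the unique maximizer in its definition [11, 11.3 and 12.60]. This standard fact defines the mirror map $\nabla\Phi^*$ and its blocks $\nabla\phi_i^*$ and $\nabla\varphi_i^*$.

**Algorithm 1** (from [1]). From any initial state $w=(y,\nu,s,\beta)$, run

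$$\begin{aligned}
\dot y_i&=-\nabla_{x_i}\Gamma_i(x,\sigma_i,\alpha,\beta)+\nabla\phi_i(x_i)-y_i,&\qquad x_i&=\nabla\phi_i^*(y_i),\\
\dot\nu_i&=\Lambda_i(x)-\nabla\Psi_i^*(\sigma_i)+\nabla\varphi_i(\sigma_i)-\nu_i,&\sigma_i&=\nabla\varphi_i^*(\nu_i),\\
\dot s&=g(x)+\alpha-s,&\alpha&=[s]^+,\\
\dot\beta&=h(x).
\end{aligned}$$

In the compact form used in [3], this reads

$$\dot w=\nabla\Phi(z)-F(z)-w,\qquad z=\nabla\Phi^*(w). \tag{8}$$

The vector field is continuous, so solutions exist locally. A *trajectory* means any maximal forward solution, and uniqueness is not needed. Along a trajectory,

$$w(t)=e^{-t}w(0)+\int_0^te^{-(t-\tau)}(\nabla\Phi-F)(z(\tau))\,d\tau. \tag{9}$$

Hence $w$ is bounded if $z$ is bounded, and $w$ converges if $z$ converges.

## V. Convergence analysis

*Assumption 2:* A stationary point exists. For every stationary $z^\diamond$ and every $z\in Z$,

$$\langle F(z),z-z^\diamond\rangle\ge0,\quad\text{with equality only if }x=x^\diamond. \tag{10}$$

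This asks for no more than the proof in [1] uses. That proof starts from an arbitrary stationary point, and its steps (14)–(16) rest on

$$\langle F(z),z-z^\diamond\rangle\ge\langle F(z)-F(z^\diamond),z-z^\diamond\rangle\ge\kappa_x\|x-x^\diamond\|^2,$$

which implies (10). We need neither monotonicity of $F$ nor quadratic growth.

*Theorem 2:* Under Assumptions 1 and 2, every trajectory of Algorithm 1 is defined on $[0,\infty)$ and bounded. Both $w(t)$ and $z(t)$ converge, and the limit of $z(t)$ is a stationary point of every $\Gamma_i$.

*Proof.* For $u\in Z$, take the Fenchel coupling $V_u(w)=\Phi(u)+\Phi^*(w)-\langle w,u\rangle$. The maximizer $z=\nabla\Phi^*(w)$ satisfies $\langle\nabla\Phi(z)-w,u-z\rangle\ge0$. Combining this with strong convexity and with (8), respectively, gives

$$V_u(w)=\Phi(u)-\Phi(z)-\langle w,u-z\rangle\ge\tfrac\mu2\|u-z\|^2, \tag{11}$$

$$\tfrac{d}{dt}V_u(w)=\langle z-u,\dot w\rangle\le\langle F(z),u-z\rangle. \tag{12}$$

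(i) *The trajectory is bounded and the actions converge.* Fix a stationary $z^\diamond$ and put $D(z)=\langle F(z),z-z^\diamond\rangle\ge0$. With $u=z^\diamond$, (11) and (12) give

$$\tfrac\mu2\|z(t)-z^\diamond\|^2+\int_0^tD(z(\tau))\,d\tau\le V_{z^\diamond}(w(0)).$$

Thus $z$ is bounded. By (9) and (8), so are $w$ and $\dot w$, and the trajectory is global. The function $D(z(t))$ is therefore uniformly continuous as well as integrable. It tends to zero, for otherwise it would exceed some $\varepsilon>0$ on infinitely many disjoint intervals of a fixed length (Barbalat's argument). So $D$ vanishes at every cluster point of $z(t)$, and (10) gives $x(t)\to x^\diamond$.

(ii) *Some cluster point is stationary.* At any $z\in Z$ with $x=x^\diamond$, (5)–(7) give

$$D(z)\ge\langle\nabla\Psi^*(\sigma)-\nabla\Psi^*(\sigma^\diamond),\sigma-\sigma^\diamond\rangle+\alpha|g(x^\diamond)|.$$

Both terms on the right are nonnegative, so both vanish at every cluster point. By (2), (7) and the identity $\alpha(\alpha-s)=0$,

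$$\sigma\to\sigma^\diamond,\qquad\tfrac{d}{dt}\alpha^2=2\alpha\dot s=2\alpha g(x)\to0,\qquad\dot\beta=h(x)\to0.$$

Choose $t_k\to\infty$ with $w(t_k)\to\bar w$, and put $\bar z=\nabla\Phi^*(\bar w)$. The limits just obtained show that $z(t_k+\cdot)\to\bar z$ uniformly on $[0,T]$ for each $T>0$. For any $u\in Z$, integrate (12) over $[t_k,t_k+T]$, use $V_u\ge0$, and let $k\to\infty$:

$$-V_u(\bar w)\le T\,\langle F(\bar z),u-\bar z\rangle.$$

As $T$ is arbitrary, $\langle F(\bar z),u-\bar z\rangle\ge0$. Hence $\bar z$ is stationary.

(iii) *The whole trajectory converges.* Take $u=\bar z$. By (10) and (12), $V_{\bar z}(w(t))$ is nonincreasing, and along $t_k$ it tends to $V_{\bar z}(\bar w)=0$. Then (11) gives $z(t)\to\bar z$, and $w(t)$ converges by (9). □

*Remark 1:* Step (i) alone yields everything that the four-part proof in [1] derives, namely boundedness and $x(t)\to x^\diamond$, and it uses (10) at only one stationary point. It dispenses with the equilibrium $(y^\diamond,\nu^\diamond,s^\diamond)$ in the dual space, the block-by-block Bregman estimates, the second Lyapunov function and the invariance principle.

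Steps (ii) and (iii) add the convergence of $\sigma$, $\alpha$ and $\beta$, which the statement in [1] requires but its proof does not address. For convex optimization, [3] approaches this question through an invariance principle for differential inclusions and a further stability theorem. Here (12) suffices, because it holds for every $u\in Z$ and so tests stationarity directly.

*Remark 2:* Suppose that each $\Lambda_i$ depends only on $x_i$, which includes the case $N=1$. Then (10) is automatic. Indeed, with $\lambda=(\sigma,\alpha,\beta)$ we have $F=(\nabla_x\Gamma,-\nabla_\lambda\Gamma)$ for the single function

$$\Gamma(x,\lambda)=\sum_i\big(\sigma_i^T\Lambda_i(x_i)-\Psi_i^*(\sigma_i)\big)+\alpha g(x)+\beta h(x).$$

It is $\kappa_x$-strongly convex in $x$ and concave in $\lambda$, so

$$\langle F(z),z-z'\rangle\ge\Gamma(x,\lambda')-\Gamma(x',\lambda)+\tfrac{\kappa_x}{2}\|x-x'\|^2.$$

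Exchanging $z$ and $z'$ and adding gives $\langle F(z)-F(z'),z-z'\rangle\ge\kappa_x\|x-x'\|^2$, and (10) follows from (6). In a general game, however, (4) does not control how $\Lambda_i$ depends on $x_{-i}$. The next example exploits this.

## VI. Role of the assumptions

Gradient play in games is known to admit cycles [12]. The following example exhibits them within the class of [1].

Take $N=n=2$ and $q_i=1$. Let $\Omega_i$ be the closed disc of radius $2$ about the origin, let $R$ be the counterclockwise rotation by $\pi/2$, and let $e_1=(1,0)^T$. For $\{i,j\}=\{1,2\}$, put

$$\Lambda_i(x)=\tfrac12\|x_i\|^2-x_i^T(I+R)x_j,\qquad\Psi_i(\xi)=\tfrac12\big(\xi+\tfrac32\big)^2.$$

Use $\Theta_i=\Lambda_i(\Omega)$, $\kappa_x=\frac12$, and the generating functions $\frac12\|\cdot\|^2$. Then $\nabla\Psi_i^*(\sigma_i)=\sigma_i-\frac32$ and $\mathscr E_i^+=[\frac12,\frac72+4\sqrt2]$, so Assumption 1 holds. The payoffs are non-convex: where $x_1=x_2$ and $\|x_i\|^2>3$, the Hessian of $J_i$ in $x_i$ has the negative eigenvalue $(3-\|x_i\|^2)/2$.

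By *Slater's condition* we mean that some $\hat x$ in the relative interior of $\Omega$ satisfies $g(\hat x)<0$ and $h(\hat x)=0$.

*Proposition 1:* Consider the game above.

(a) Let $g(x)=\|x_1-x_2\|^2-1$ and $h(x)=e_1^T(x_1-x_2)$. Then Slater's condition holds, and there is a stationary point whose action profile is a GNE. Yet Algorithm 1 has trajectories with $z(0)$ arbitrarily close to this point whose actions are periodic and nonconstant.

(b) Let $g(x)=\|x_1-e_1\|^2+\|x_2\|^2$ and $h=0$. Then the game is feasible, but no trajectory is bounded.

*Proof.* (a) The origin is a Slater point. The point $x=0$, $\sigma_i=\frac32$, $\alpha=\beta=0$ has $F=(0,0,1,0)$, so it is stationary, and Theorem 1 applies to it. For $0<\rho\le1$, set $\omega=(3-\rho^2)/2$ and

$$y_i=x_i=\rho(\cos\omega t,\sin\omega t)^T,\qquad\nu_i=\sigma_i=\omega,\qquad\beta=0.$$

Let $s$ solve $\dot s=-1+[s]^+-s$ from any initial value. Along this curve,

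$$\Lambda_i=-\tfrac{\rho^2}{2}=\nabla\Psi_i^*(\omega),\qquad\nabla_{x_i}\Lambda_i=-Rx_i,\qquad g=-1,\qquad\nabla g=0,\qquad h=0.$$

The remaining equations of Algorithm 1 become $\dot y_i=\omega Rx_i$, $\dot\nu_i=0$ and $\dot\beta=0$, and all of them hold. Taking $\rho$ and $s(0)\ge0$ small proves the claim.

(b) The profile $(e_1,0)$ is feasible. Suppose that a trajectory is bounded, and hence global and Lipschitz. Since $\dot s\ge g(x)\ge0$, the function $g(x(t))$ is integrable, and Barbalat's argument gives $x(t)\to(e_1,0)$. This point is interior to $\Omega$, so eventually $y=x$ and $\dot y_1=-\sigma_1e_1+o(1)$. As $\sigma_1\ge\frac12$, the variable $y_1$ is unbounded, a contradiction. □

Although Slater's condition does not restore convergence, it does restore boundedness. The proof combines (12) with a multi-step drift argument of the kind used in constrained online optimization [13].

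*Theorem 3:* Under Assumption 1 and Slater's condition, every trajectory of Algorithm 1 is defined on $[0,\infty)$ and bounded.

*Proof.* Put $r=(\alpha^2+\beta^2)^{1/2}$. Implied constants below depend only on the data and on $w(0)$.

The variables $x$ and $\sigma$ stay in compact sets. From $\dot s=g(x)-\min\{s,0\}$ we see that $s$ is bounded below, and then that $\dot s$ is bounded. So is $\dot\beta$. Hence $(\alpha,\beta)$ is $L$-Lipschitz in time for some $L$. Since $(\nabla\Phi-F)(z)=O(1+r)$ and $r(\tau)\le r(t)+L|t-\tau|$, formula (9) gives $w(t)=O(1+r(t))$. The trajectory is therefore global, and it remains to bound $r$.

For $u=(x',\sigma(0),0,0)$ with $x'\in\Omega$, the identity in (11) and the convexity of $g$ give, uniformly in $x'$,

$$V_u(w)=\tfrac12r^2+O(1+r),\qquad\langle F(z),u-z\rangle\le\alpha g(x')+\beta h(x')+O(1). \tag{13}$$

There is an $\varepsilon>0$ such that, for each $t$, some $x'\in\Omega$ satisfies

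$$\alpha(t)g(x')+\beta(t)h(x')\le-\varepsilon r(t)+O(1). \tag{14}$$

Indeed, if $h$ vanishes on $\Omega$, then $\beta$ is constant and $x'=\hat x$ works. Otherwise there are points $x^\pm\in\Omega$ near $\hat x$ with $g(x^\pm)\le-\varepsilon$ and $\pm h(x^\pm)\ge\varepsilon$, and we take one for which $\beta(t)h(x')\le0$.

Keep this $x'$ fixed and integrate (12) over $[t,t+T]$. By (13), (14) and the Lipschitz bound,

$$\tfrac12r(t+T)^2-\tfrac12r(t)^2\le(C-\varepsilon T)\,r(t)+C_T,$$

where $C>0$ is independent of $t$ and $T$, and $C_T>0$ is independent of $t$. Choose $T=(C+1)/\varepsilon$. If $r(t)\ge C_T$, then $r(t+T)\le r(t)$. Otherwise $r(t+T)\le C_T+LT$. The sequence $r(kT)$ is thus bounded, and so is the Lipschitz function $r$. □

## VII. Conclusion

Nonempty dual sets do not by themselves make damping-based MD bounded or convergent. Adding Slater's condition gives boundedness. Adding instead Assumption 2, which the original proof uses implicitly in a stronger form, gives boundedness and convergence of all variables to a stationary point. Both results come from the single inequality (12). When the limit also satisfies the duality relation of Theorem 1, its action profile is a global GNE.
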